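# A Short Convergence Proof for a Non-Interior Predictor–Corrector Algorithm for the Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the predictor–corrector smoothing algorithm of Burke and Xu converges globally linearly and locally quadratically. As in their theorem, the linear complementarity problem is monotone, the inverse Jacobians are assumed to be uniformly bounded on a neighborhood of the central path, and the rates refer to the smoothing parameter. The proof rests on the positive homogeneity of the smoothing function. It uses no second derivatives, no nonsmooth analysis, and no boundedness property of the neighborhood. A single estimate for the predictor step gives both the uniqueness of the solution and the quadratic rate. The strict complementarity hypothesis of the original theorem is not needed.

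## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semi-definite, not necessarily symmetric, and let $q\in\mathbb R^n$. These data define a monotone linear complementarity problem:

**LCP$(q,M)$:** Find $z=(x,y)\in\mathbb R^n\times\mathbb R^n$ with
$$Mx-y+q=0,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1.1}$$

Its central path is obtained by replacing $x^Ty=0$ with the equations $x_iy_i=\mu^2$, where $\mu>0$. The path can be described without inequalities by means of the Chen–Harker–Kanzow–Smale function
$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}. \tag{1.2}$$
Let $\Phi(z,\mu)$ be the vector with components $\phi(x_i,y_i,\mu)$, and put
$$F(z,\mu)=\big(Mx-y+q,\ \Phi(z,\mu),\ \mu\big). \tag{1.3}$$
The first two blocks of $F$ vanish precisely on the central path when $\mu>0$, and precisely at the solutions of (1.1) when $\mu=0$.

Burke and Xu [2] follow the path by alternating two Newton steps for $F$. Their main result has two parts. Assuming strict feasibility and a uniform bound on the inverse Jacobians, they show that $\mu_k\to0$ at a global linear rate and that the iterates converge to the unique solution [2, Theorem 4.2]. If that solution is strictly complementary, then $\mu_{k+1}=O(\mu_k^2)$ [2, Theorem 4.3]. We prove both parts, for the same algorithm, from monotonicity and the Jacobian bound alone.

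The proof in [2] has four separate components:

- a boundedness lemma for the neighborhood;
- a computation of $\nabla^2\phi$, together with a bound on its norm due to Qi and Sun [12];
- two Taylor expansions, one for each rate;
- a uniqueness argument due to Kanzow, which invokes outside results on B-subdifferentials and on isolated solutions.

Our starting point is that $\phi$ is a linear function minus the length of a vector in the plane. Its linearization error is then the defect in a Cauchy–Schwarz inequality, which settles the corrector step. Moreover, its tangent planes pass through the origin, so the predictor point solves a homogeneous linearized equation. Substituting a solution into that equation shows that the predictor point lies within $O(\mu^2)$ of it. This estimate holds near the solution, which gives the quadratic rate. It also holds halfway to any other solution, which gives uniqueness.

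Non-interior path following goes back to Chen and Harker [3] and Kanzow [11], and the first global linear rate is in [1]. Chen and Xiu [4] obtain linear and quadratic rates for a related method, which Hien and Chua [10] extend to variational inequalities. The analysis in [10] also uses second-derivative bounds, and its local part requires strict complementarity in the case of (1.1). Engelke and Kanzow [7] study a relative of the Burke–Xu method for linear programs. More recently, Dai, Diao, Liu and Zhang [6] prove a polynomial iteration bound for a different smoothing method in symmetric cone programming.

Fast local convergence without strict complementarity is known for other smoothing methods; see Qi, Sun and Zhou [13] and Chen and Xiu [5]. The usual tool is semismoothness. To use it here, one would establish the strong semismoothness of $\phi$, combine it with a bound $\|z^k-z^*\|=O(\mu_k)$, and prove uniqueness separately. Lemma 3.2 replaces these three steps with one explicit computation.

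Several of our ingredients are borrowed. The first inequality in the proof of Lemma 3.2 is the standard Newton error estimate, as in Qi and Sun [14]. The lemma itself is a smoothed counterpart of the finite termination of Newton's method for the minimum function; see Fischer and Kanzow [9]. The outline of the global argument, a uniform step length followed by a geometric series, is that of [2]. Bounding $\mu$ by a Lipschitz estimate at a failed backtracking test is a device from [4, Lemma 7]; see also the proof of [10, Theorem 3.9]. No result from these papers is assumed in our proofs.

Section 2 describes the neighborhood and bounds the linearization error. Section 3 states the algorithm and analyzes its two steps. Uniqueness and the two rates are deduced in Section 4.

All vector norms are Euclidean, matrices carry the induced norm, and vector inequalities are componentwise. We write $v=(z,\mu)=(x,y,\mu)$ and
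$$\delta_i=x_i-y_i,\qquad w_i=(\delta_i,2\mu)\in\mathbb R^2 .$$
A prime or superscript on $v$ or $z$ is inherited by these quantities.

## 2 The Neighborhood of the Central Path

Fix $\beta>2\sqrt n$ and $\mu_0>0$. The neighborhood of [2], with the parameter $\mu$ recorded as a coordinate, is
$$\mathcal N=\{(z,\mu):\ 0<\mu\le\mu_0,\ \ Mx-y+q=0,\ \ \Phi(z,\mu)\le0,\ \ \|\Phi(z,\mu)\|\le\beta\mu\}.$$

For $\mu\ge0$, the definition (1.2) gives
$$\phi(a,b,0)-2\mu\ \le\ \phi(a,b,\mu)\ \le\ \phi(a,b,0)=2\min\{a,b\}. \tag{2.1}$$
Since the minimum is 1-Lipschitz, it follows that for every $z$ and every solution $z^*$,
$$\|\Phi(z,\mu)\|\le 2\|z-z^*\|+2\sqrt n\,\mu. \tag{2.2}$$
By (2.1) and (2.2), every solution satisfies $(z^*,\mu)\in\mathcal N$ for $0<\mu\le\mu_0$.

For $\mu>0$, let $L_v$ be the derivative of $\Phi$ at $v$ with respect to all its variables. Since $\Phi_i(v)=x_i+y_i-\|w_i\|$, we have
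$$(L_vv')_i=x_i'+y_i'-\frac{w_i^Tw_i'}{\|w_i\|},\qquad\text{and in particular}\qquad L_vv=\Phi(v). \tag{2.3}$$
The Jacobian of the first two blocks of $F$ with respect to $z$ is the map
$$J_v\Delta z=\big(M\Delta x-\Delta y,\ L_v(\Delta z,0)\big).$$
Besides monotonicity, our only hypothesis is the following one from [2], whose label we retain.

**Assumption (B):** There is a $C>0$ such that $J_v$ is invertible and $\|J_v^{-1}\|\le C$ for all $v\in\mathcal N$.

A bound on $\|F'(v)^{-1}\|$ implies (B) with the same constant, since $J_v^{-1}$ is a block of $F'(v)^{-1}$.

**Lemma 2.1** *If $\mu>0$, then for every $v'\in\mathbb R^{2n+1}$ and every $i$,*
$$0\le\big(L_vv'-\Phi(v')\big)_i\le\frac{\|w_i'-w_i\|^2}{4\mu}.$$

**Proof** By (2.3), the middle term equals $(\|w_i\|\|w_i'\|-w_i^Tw_i')/\|w_i\|$. The numerator is nonnegative by the Cauchy–Schwarz inequality. It is at most $\frac12\|w_i'-w_i\|^2$, because $2\|w_i\|\|w_i'\|\le\|w_i\|^2+\|w_i'\|^2$. The denominator is at least $2\mu$. ∎

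## 3 The Predictor–Corrector Algorithm

For $v\in\mathcal N$ and $\tau\in(0,1]$, let $d_\tau(v)$ solve the Newton equation
$$F(v)+F'(v)d=(0,0,(1-\tau)\mu).$$
Written out, this says
$$d=(\Delta z,-\tau\mu),\qquad M\Delta x=\Delta y,\qquad L_vd=-\Phi(v). \tag{3.1}$$
Under (B) there is exactly one such $d$. The *predictor point* $p(v)$ is defined by $v+d_1(v)=(p(v),0)$. In this notation the method of [2] reads as follows.

**The Algorithm**

**Step 0** (Initialization). Take $v^0=(z^0,\mu_0)\in\mathcal N$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$. Set $k=0$.

**Step 1** (Predictor). Let $p^k=p(v^k)$. If $\Phi(p^k,0)=0$, stop and return $p^k$. Otherwise consider the test
$$\|\Phi(p^k,\nu)\|\le\beta\nu. \tag{3.2}$$

- If it fails at $\nu=\mu_k$, set $\hat z^k=z^k$ and $\eta_k=1$.
- If it holds at $\nu=\mu_k$, set $\hat z^k=p^k$ and $\eta_k=\alpha_1^s$, where $s\ge0$ is the least integer for which it fails at $\nu=\alpha_1^{s+1}\mu_k$.

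Put $\hat\mu_k=\eta_k\mu_k$ and $\hat v^k=(\hat z^k,\hat\mu_k)$.

**Step 2** (Corrector). Let $\lambda_k$ be the largest $\lambda\in\{1,\alpha_2,\alpha_2^2,\dots\}$ with
$$\|\Phi(\hat v^k+\lambda d_\sigma(\hat v^k))\|\le(1-\sigma\lambda)\beta\hat\mu_k. \tag{3.3}$$
Set $v^{k+1}=(z^{k+1},\mu_{k+1})=\hat v^k+\lambda_kd_\sigma(\hat v^k)$, increase $k$ by one, and go to Step 1.

We need two facts about a direction $d=d_\tau(v)$ with $v\in\mathcal N$. First, (2.3) and (3.1) give
$$L_v(v+\lambda d)=(1-\lambda)\Phi(v),\qquad\text{and in particular}\qquad L_v(p(v),0)=0. \tag{3.4}$$
Second, (3.1) gives $J_v\Delta z=(0,\,-\Phi(v)+\tau\mu\,\partial_\mu\Phi(v))$. Here $-\Phi(v)\ge0$, while $\partial_\mu\Phi_i(v)=-4\mu/\|w_i\|\in[-2,0)$. The two summands therefore have a nonpositive inner product, and (B) yields
$$\|\Delta z\|^2\le C^2(\beta^2+4n)\mu^2\le2C^2\beta^2\mu^2. \tag{3.5}$$

**Theorem 3.1** *Under Assumption (B) the algorithm is well defined, and any point it returns solves LCP$(q,M)$. All the points $v^k$ and $\hat v^k$ lie in $\mathcal N$, and*
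$$\lambda_k\ge\bar\lambda:=\min\Big\{1,\ \frac{\alpha_2(1-\sigma)\beta}{K}\Big\},\qquad\text{where } K=C^2\beta^2+\sqrt n\,\sigma^2. \tag{3.6}$$

**Proof** Suppose that $v^k\in\mathcal N$. By (3.1), both steps preserve the equation $Mx-y+q=0$, so a returned point is a solution. By (2.1), Lemma 2.1 and (3.4),
$$\Phi(p^k,\nu)\le\Phi(p^k,0)\le L_{v^k}(p^k,0)=0\qquad(\nu\ge0).$$
If $\Phi(p^k,0)\ne0$, then (3.2) fails for all small $\nu$. Hence Step 1 is finite and $\hat v^k\in\mathcal N$.

Now write $v=(z,\mu)$ for $\hat v^k$ and $d$ for $d_\sigma(v)$, and let $0<\lambda\le1$. By Lemma 2.1 and (3.4), we have $\Phi(v+\lambda d)=(1-\lambda)\Phi(v)-r$, where
$$0\le r_i\le\lambda^2\,\frac{(\Delta x_i-\Delta y_i)^2+4\sigma^2\mu^2}{4\mu}\le\lambda^2\Big(\frac{\Delta x_i^2+\Delta y_i^2}{2\mu}+\sigma^2\mu\Big).$$
Thus $\Phi(v+\lambda d)\le0$. Also $\|r\|\le\lambda^2\big(\|\Delta z\|^2/(2\mu)+\sqrt n\,\sigma^2\mu\big)\le\lambda^2K\mu$ by (3.5), so
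$$\|\Phi(v+\lambda d)\|\le(1-\lambda)\beta\mu+\lambda^2K\mu .$$
Therefore (3.3) holds whenever $\lambda\le(1-\sigma)\beta/K$. It follows that Step 2 is finite, that (3.6) holds, and that $v^{k+1}\in\mathcal N$. ∎

The next lemma is the main estimate. It does not require $z$ to be close to $z^*$.

**Lemma 3.2** *Suppose that Assumption (B) holds, and let $z^*$ solve LCP$(q,M)$. There is a constant $\Gamma$ such that*
$$\|p(v)-z^*\|\le\Gamma\mu^2$$
*for every $v=(z,\mu)\in\mathcal N$ satisfying*
$$\delta_i/\delta_i^*\ge\tfrac12\quad\text{whenever }\delta_i^*\ne0. \tag{3.7}$$

**Proof** Put $g=L_v(z^*,0)$. Both $z^*$ and $p(v)$ satisfy the affine equation, so (3.4) gives $J_v(z^*-p(v))=(0,g)$. Hence $\|p(v)-z^*\|\le C\|g\|$.

Complementarity gives $x_i^*+y_i^*=|\delta_i^*|$, so by (2.3),
$$g_i=|\delta_i^*|-\frac{\delta_i\delta_i^*}{\|w_i\|}.$$
This is zero if $\delta_i^*=0$. Otherwise, (3.7) and $\|w_i\|^2=\delta_i^2+4\mu^2$ give
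$$0\le g_i=|\delta_i^*|\,\frac{\|w_i\|-|\delta_i|}{\|w_i\|}=\frac{4\mu^2|\delta_i^*|}{\|w_i\|(\|w_i\|+|\delta_i|)}\le\frac{2\mu^2|\delta_i^*|}{\delta_i^2}\le\frac{8\mu^2}{|\delta_i^*|}.$$
We may therefore take $\Gamma=8C\sum_{i:\,\delta_i^*\ne0}1/|\delta_i^*|$. ∎

## 4 Convergence

We begin with uniqueness, which [2, Proposition 4.1] attributes to Kanzow. This is the only proof that uses monotonicity directly.

**Proposition 4.1** *If $M$ is positive semi-definite and Assumption (B) holds, then LCP$(q,M)$ has at most one solution.*

**Proof** If $z'$ and $z''$ are solutions, then
$$0\le(x'-x'')^T(y'-y'')=-(x')^Ty''-(x'')^Ty',$$
so $x_i'y_i''=x_i''y_i'=0$ for all $i$. Hence the midpoint $z=\frac12(z'+z'')$ is a solution, and $(z,\mu)\in\mathcal N$ for $0<\mu\le\mu_0$. Moreover $\delta_i'\delta_i''=x_i'x_i''+y_i'y_i''\ge0$, so $z$ satisfies (3.7) both for $z^*=z'$ and for $z^*=z''$. By Lemma 3.2, $p(z,\mu)$ tends to both $z'$ and $z''$ as $\mu\downarrow0$. ∎

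**Theorem 4.2** (Global Linear Convergence) *Let $M$ be positive semi-definite and let Assumption (B) hold. Then LCP$(q,M)$ has a unique solution $z^*$. Either the algorithm stops at $z^*$, or for every $k\ge0$ we have*
$$(z^k,\mu_k)\in\mathcal N,\qquad \mu_k=\mu_0\prod_{j<k}(1-\sigma\lambda_j)\eta_j,\qquad\lambda_k\ge\bar\lambda, \tag{4.1}$$
*with $\bar\lambda$ as in (3.6), and*
$$\mu_{k+1}\le(1-\sigma\bar\lambda)\mu_k,\qquad\|z^k-z^*\|\le\frac{2\sqrt2\,C\beta}{\sigma\bar\lambda}\,\mu_k. \tag{4.2}$$

**Proof** If the algorithm stops, apply Theorem 3.1 and Proposition 4.1. Otherwise, (4.1) and the first inequality in (4.2) follow from Theorem 3.1 and the update $\mu_{k+1}=(1-\sigma\lambda_k)\eta_k\mu_k$, in which $\eta_k\le1$. Applying (3.5) to the two steps of each iteration gives
$$\sum_{j\ge k}\|z^{j+1}-z^j\|\le2\sqrt2\,C\beta\sum_{j\ge k}\mu_j\le\frac{2\sqrt2\,C\beta}{\sigma\bar\lambda}\,\mu_k .$$
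So $z^k$ has a limit $z^*$ satisfying (4.2). Since $v^k\in\mathcal N$ and $\mu_k\to0$, continuity gives $F(z^*,0)=0$. Thus $z^*$ is a solution, and it is the only one by Proposition 4.1. ∎

**Theorem 4.3** (Local Quadratic Convergence) *Under the hypotheses of Theorem 4.2, if the algorithm does not stop, then*
$$\mu_{k+1}=O(\mu_k^2).$$

**Proof** Since $z^k\to z^*$, condition (3.7) holds at $v^k$ for all large $k$. For such $k$, Lemma 3.2 and (2.2) give
$$\|\Phi(p^k,\nu)\|\le2\Gamma\mu_k^2+2\sqrt n\,\nu\qquad(\nu\ge0).$$
The test (3.2) therefore holds for every $\nu\ge\kappa\mu_k^2$, where $\kappa=2\Gamma/(\beta-2\sqrt n)$. For large $k$ this range includes $\nu=\mu_k$, so the predictor point is accepted. By construction the test then fails at $\nu=\alpha_1\hat\mu_k$, and so
$$\mu_{k+1}\le\hat\mu_k<(\kappa/\alpha_1)\,\mu_k^2.\qquad∎$$

**Remarks**

1. Nothing is lost in the linear rate. In place of $K$, the step length bound stated in [2, Theorem 4.2] has the larger denominator $C^2(\beta+2\sigma)^2+\sqrt n\,\sigma^2+\sigma(1-\sigma)\beta$.

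2. As in [2], a linear rate does not depend on the requirement $\beta>2\sqrt n$. For any $\beta>0$, the first inequality in (3.5) gives (4.1), (4.2) and convergence to a solution, with $C^2\beta^2$ replaced by $C^2(\beta^2+4n)/2$ in the constants. Proposition 4.1 needs (B) for just one value $\beta\ge2\sqrt n$.

3. Theorem 4.3 covers problems that [2, Theorem 4.3] excludes. For $M=I$, the matrix $J_v$ splits into $2\times2$ blocks with bounded entries and determinant $2$, so (B) holds for every $q$. Strict complementarity fails as soon as some $q_i=0$. By contrast, omitting strict feasibility only shortens the proof, since a monotone problem with a unique solution is known to be strictly feasible [8].

## References

Numbered statements of [2] are cited according to its manuscript version.

[1] J. V. Burke and S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, *Math. Oper. Res.* 23 (1998), 719–734.

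[2] J. V. Burke and S. Xu, A non-interior predictor–corrector path following algorithm for the monotone linear complementarity problem, *Math. Program.* 87 (2000), 113–130.

[3] B. Chen and P. T. Harker, A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* 14 (1993), 1168–1190.

[4] B. Chen and N. Xiu, A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions, *SIAM J. Optim.* 9 (1999), 605–623.

[5] B. Chen and N. Xiu, Superlinear noninterior one-step continuation method for monotone LCP in the absence of strict complementarity, *J. Optim. Theory Appl.* 108 (2001), 317–332.

[6] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).

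[7] S. Engelke and C. Kanzow, Improved smoothing-type methods for the solution of linear programs, *Numer. Math.* 90 (2002), 487–507.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[9] A. Fischer and C. Kanzow, On finite termination of an iterative method for linear complementarity problems, *Math. Program.* 74 (1996), 279–292.

[10] L. T. K. Hien and C. B. Chua, A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities, arXiv:1802.02563 (2018).

[11] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* 17 (1996), 851–868.

[12] L. Qi and D. Sun, Improving the convergence of non-interior point algorithms for nonlinear complementarity problems, *Math. Comp.* 69 (2000), 283–304.

[13] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87 (2000), 1–35.

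[14] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993), 353–367.
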